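\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Gr}{\mathcal G}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Smoothness Threshold for Constrained Least Squares]{A Sharp Smoothness Threshold for the H\"older Exponent $1/3$ in Norm Constrained Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

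\begin{abstract}
The solution mapping of least squares over a Euclidean ball is upper H\"older continuous with exponent $\frac13$. We determine how far this extends to other convex bodies in $\R^n$, for matrices of rank $k$ with $2\le k<n$. We construct a norm ball, arbitrarily close to the Euclidean one and of class $C^{k,\beta}$ for all $\beta<1$, on which \emph{every} matrix of rank $k$ with more than $k$ rows has a right-hand side where the exponent is at most $\frac1{2k+1}$. The example is extremal in two ways. On a body of class $C^{k,1}$, almost every kernel gives the exponent $\frac13$ for all right-hand sides. On an arbitrary convex body, almost every kernel gives all exponents below $\frac1{2k+1}$. Thus smoothness does not improve the generic guarantee at all until it reaches $C^{k,1}$. For each degree of smoothness and each $\alpha\le\frac13$, we also find the supremum of the Hausdorff dimension of the set of kernels for which the exponent $\alpha$ fails.
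\end{abstract}

\maketitle

\section{Introduction}

A standard way to regularize a rank deficient linear model is to confine the unknown to a multiple of a convex body $C\subset\R^n$:
\begin{equation}\label{eq:ls}
\Sol(A,b,R):=\operatorname*{argmin}_{x\in RC}\ \tfrac12\norm{Ax-b}^2,\qquad A\in\R^{m\times n},\ b\in\R^m,\ R>0.
\end{equation}
The stability of $\Sol$ depends on how closely the translates of $\ker A$ can touch $RC$.

Robinson's theory \cite{Rob} gives upper Lipschitz estimates for generalized equations, with polyhedral constraints as the model case. For the Euclidean ball, Jiang and Li \cite{JL} prove an error bound with exponent $\frac14$. Wang and Hu \cite{WH} extend Robinson's theorem to H\"older exponents and show that \eqref{eq:ls} on the ball is upper H\"older continuous with exponent $\frac13$ under perturbations of all the data. Their sequel \cite{WH2} studies selections and derivatives, again for the ball.

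The exponent $\frac13$ cannot hold for all bodies and all matrices, because a kernel may be aligned with a very flat boundary point. Indrei and Nurbekyan \cite{IN} give a $C^\infty$ convex body whose shadow boundary, in one prescribed direction, is not H\"older continuous. One may hope that such alignments are accidental. Indeed, for almost every subspace $K$, each supporting translate of $K$ touches $C$ at a single point, by the work of Ewald, Larman and Rogers \cite{ELR} and Zalgaller \cite{Zal}. Ghomi \cite{Gho} uses Sard's theorem to show that almost all horizons of a smooth surface are regular curves. Bolte, Daniilidis and Lewis \cite{BDL} obtain quadratic growth for generic linear objectives on semialgebraic convex bodies. This suggests the question studied here:
\begin{quote}
For how rough a body does the exponent $\frac13$ persist for almost every kernel and \emph{all} right-hand sides, and what replaces it afterwards?
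\end{quote}

Fix the rank $k$, with $2\le k<n$. The contributions of this paper are the following.
\begin{enumerate}
\item There is a norm ball of class $C^{k,\beta}$ for all $\beta<1$ on which every matrix of rank $k$ with $m>k$ rows has exponent at most $\frac1{2k+1}$ at some $b$ (Theorem~\ref{thm:example}). For instance, the exponent $\frac13$ drops to $\frac15$ or less for all $3\times3$ matrices of rank two, on a twice differentiable body arbitrarily close to the ball.
\item Neither the smoothness nor the exponent of this example can be improved (Theorem~\ref{thm:threshold}). The generic guarantee jumps from $\frac1{2k+1}$ to $\frac13$ exactly at the class $C^{k,1}$.
\item For bodies of smoothness $s>1$ and for $\alpha\le\frac13$, the kernels at which the exponent $\alpha$ fails have Hausdorff codimension at least
\[
1-\min\Big\{1,\ \frac{k}{s-1},\ \frac{2k\alpha}{1-\alpha}\Big\},
\]
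and this bound is sharp (Theorem~\ref{thm:dimension}).
\end{enumerate}

The example is a convex relative of Whitney's counterexample to Sard's theorem \cite{Whi}. Producing critical values from sums of Cantor sets is an idea of Grinberg \cite{Gri}, and prescribing critical values through their gaps follows Bates and Norton \cite{BN}. In convex geometry, the closest construction that we know is that of Belegradek and Jiang \cite{BJ}, who use sums of Cantor sets to make the nonsmoothness of a planar Minkowski sum survive Baire generic rotations. Here the Cantor set must work for every subspace, including nearly degenerate ones, at the critical smoothness. The positive results use the sharp Sard theorems of Bates \cite{Bat} and Moreira \cite{Mor}, and the method of Macbeath regions from \cite{Mac,ELR}.

Section~\ref{sec:pre} fixes notation and reduces the problem to geometry. Section~\ref{sec:example} constructs the example, and Section~\ref{sec:generic} proves the threshold and the dimension formula. The perturbation estimates for \eqref{eq:ls} are proved in Appendix~\ref{sec:app}.

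\section{Preliminary}\label{sec:pre}

\subsection{Notations}
The following conventions are in force.
\begin{itemize}
\item $\norm\cdot$ is the Euclidean or Frobenius norm, $\norm\cdot_2$ is the spectral norm, and $\B$ is the closed unit ball. The letter $c$ denotes positive constants that may change from line to line.
\item A \emph{body} is a compact convex set $C\subset\R^n$ with $0$ in its interior. Its gauge is $\gamma_C$, its normal cone at $x$ is $N_C(x)$, and $d_C:=\dist(\cdot,C)$.
\item Write $s>1$ as $s=j+\beta$ with $j$ an integer and $0<\beta\le1$. \emph{Smoothness $s$} means class $C^{j,\beta}$; for a body this refers to its boundary. Thus smoothness $k+1$ means $C^{k,1}$.
\item $2\le k<n$, and $\Gr$ is the Grassmannian of subspaces of codimension $k$ in $\R^n$. Its dimension is $N:=k(n-k)$. ``Almost every'' refers to its invariant probability measure $\mu$.
\item For $K\in\Gr$, $P$ is the orthogonal projection onto $K^\perp$. A \emph{supporting pair} for $K$ is a pair $(\bar x,w)$ with $\bar x\in C$ and $0\ne w\in N_C(\bar x)\cap K^\perp$.
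\end{itemize}

\subsection{H\"older exponents}
The mapping $\Sol$ is \emph{upper H\"older continuous with exponent $\alpha>0$} at $\omega=(A,b,R)$ if
\[
\Sol(\omega')\subseteq\Sol(\omega)+c\norm{\omega'-\omega}^\alpha\B\quad\text{for all $\omega'$ near $\omega$.}
\]
The perturbed matrix may have any rank. Let $\alpha^*(\omega)$ be the supremum of these exponents, or $0$ if there is none. Since $\Sol$ is outer semicontinuous and locally bounded, the localization of $\Sol$ used in \cite{WH} coincides with $\Sol$ near $\omega$.

Let $\hat b$ be the orthogonal projection of $b$ onto $\im A$, and put
\[
\Delta(\omega):=\min\{\gamma_C(x)^2:Ax=\hat b\}-R^2 .
\]
For the ball this is the discriminant of \cite{WH}. It is negative, zero or positive according as $\hat b$ lies in the relative interior of $A(RC)$, on its relative boundary, or outside it. For $q\ge2$, define
\[
a_\omega(q):=\begin{cases}
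1&\text{if }\Delta<0,\\
1/(q-1)&\text{if }\Delta>0\quad\text{(type I)},\\
1/q&\text{if }\Delta=0,\ b\in\im A\quad\text{(type II)},\\
1/(2q-1)&\text{if }\Delta=0,\ b\notin\im A\quad\text{(type III)}.
\end{cases}
\]
Type III requires $m>\operatorname{rank}A$.

\begin{definition}[Growth and Contact]\label{def:gc}
Let $K\in\Gr$ and $p,q\ge2$.
\begin{enumerate}
\item $K$ has \emph{growth of order $q$} if there is $c$ such that, for all $x\in C$ and all supporting pairs $(\bar x,w)$ with $\norm w=1$,
\begin{equation}\label{eq:growth}
\norm{x-\bar x}^q\le c\big(\inner{w,\bar x-x}+\norm{P(x-\bar x)}^2\big).
\end{equation}
\item $K$ has \emph{contact of order $p$} if there are a supporting pair $(\bar x,w)$ and vectors $v\in K$, $f\in\R^n$ such that $\inner{f,v}=1$, $\inner{f,x-\bar x}\le0$ on $C\cap(\bar x+K)$, and
\[
d_C(\bar x+tv)=O(t^q)\quad\text{as }t\downarrow0,\ \text{for every }q<p.
\]
\end{enumerate}
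\end{definition}

\begin{proposition}[Reduction to Geometry]\label{prop:reduction}
Let $C$ be a body and $K=\ker A\in\Gr$.
\begin{enumerate}
\item If $\Delta(\omega)<0$, then $\Sol$ is upper Lipschitz continuous at $\omega=(A,b,R)$. If $K$ has growth of order $q$, then for all $b$ and $R$, $\Sol$ is upper H\"older continuous at $\omega$ with exponent $a_\omega(q)$.
\item If $K$ has contact of order $p$, then for each $R>0$ and each of the types I, II, III (the last if $m>k$) there is $b$ of that type with $\alpha^*(\omega)\le a_\omega(p)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:app}. The first assertion raises the exponent $\frac12$ given in \cite{WH} for $\Delta<0$ to $1$.

\section{A Smooth Norm Ball That Is Unstable for Every Matrix}\label{sec:example}

\subsection{The example}

\begin{theorem}[Loss of Stability for Every Matrix]\label{thm:example}
Let $2\le k<n$ and $\epsilon>0$. There is a body $C=-C$ with $\B\subseteq C\subseteq(1+\epsilon)\B$, of class $C^{k,\beta}$ for every $\beta<1$, for which every $K\in\Gr$ has contact of order $k+1$. Consequently, for every $A\in\R^{m\times n}$ of rank $k$ and every $R>0$, there are right-hand sides with
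\[
\alpha^*\le\frac1k\ \ \text{(type I)},\qquad
\alpha^*\le\frac1{k+1}\ \ \text{(type II)},\qquad
\alpha^*\le\frac1{2k+1}\ \ \text{(type III, if $m>k$)}.
\]
\end{theorem}

\begin{remark}
The body is a parallel body of a smoothed $\ell_1$ ball $\{x:\sum_i\varphi(x_i)\le\Lambda\}$. Like the Huber function, $\varphi$ is affine on two half lines. Between them it is flat wherever its slope belongs to a certain set $G$ of box dimension at most $\frac1k$.
\end{remark}

\subsection{Technical Lemmas}
For $p>2$, call a compact set $G\subset[-1,1]$ \emph{$p$-admissible} if $G=-G$, $0,1\in G$, and its upper box dimension is at most $1/(p-1)$. Such a set has Lebesgue measure zero.

\begin{lemma}[Prescribed Flat Slopes]\label{lem:phi}
Let $G$ be $p$-admissible. There are $a>0$ and an even convex function $\varphi$ on $\R$, with $\varphi(0)=0$ and smoothness $s$ for every $s<p$, such that $\psi:=\varphi'$ increases strictly on $[-a,a]$, equals $1$ on $[a,\infty)$, and
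\begin{equation}\label{eq:flat}
\varphi(x+t)-\varphi(x)-\psi(x)t\le c_s|t|^s\qquad\text{if }\psi(x)\in G,\ t\in\R,\ 2<s<p.
\end{equation}
\end{lemma}

\begin{proof}
List the components $I_1,I_2,\dots$ of $[0,1]\setminus G$ by nonincreasing length. The left endpoints of $I_1,\dots,I_\nu$ are $|I_\nu|$-separated points of $G$. Hence $|I_\nu|\le c_\sigma\nu^{-\sigma}$ for every $0<\sigma<p-1$. Put $L_\nu:=1/(\nu\log^2(\nu+1))$ and $a:=\sum_\nu L_\nu<\infty$. Then
\begin{equation}\label{eq:gaps}
|I_\nu|L_\nu^{-\sigma}\to0\qquad\text{for every }\sigma<p-1.
\end{equation}
Let $x_\nu$ be the sum of those $L_{\nu'}$ for which $I_{\nu'}$ lies to the left of $I_\nu$. The intervals $U_\nu:=(x_\nu,x_\nu+L_\nu)$ are disjoint and have full measure in $[0,a]$. Take $\chi\in C^\infty(\R)$ equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. Define
\[
\psi(x):=\sum_\nu|I_\nu|\Big[\chi\Big(\frac{x-x_\nu}{L_\nu}\Big)-\chi\Big(\frac{-x-x_\nu}{L_\nu}\Big)\Big],\qquad\varphi(x):=\int_0^x\psi .
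\]
The function $\psi$ is odd and strictly increasing on $[-a,a]$. Since $G$ is null, $\psi=1$ on $[a,\infty)$ and $\psi(U_\nu)=I_\nu$.

Let $s=j+\beta\in(2,p)$. The derivatives of the $\nu$th term vanish outside $\pm U_\nu$, and its $i$th derivative is bounded by $c|I_\nu|L_\nu^{-i}$. By \eqref{eq:gaps} and disjointness, the series of $i$th derivatives converges uniformly for $1\le i\le j-1$. The $\beta$-H\"older seminorms of the $(j-1)$st derivatives of the terms are at most $c|I_\nu|L_\nu^{-(s-1)}\le c$. At most one of these derivatives is nonzero at any point, so their sum is $\beta$-H\"older on $\R$. Thus $\varphi\in C^{j,\beta}$. If $\psi(x)\in G$, then $x$ is in no $\pm U_\nu$, so $\varphi''(x)=\dots=\varphi^{(j)}(x)=0$. Taylor's formula gives \eqref{eq:flat}.
\end{proof}

Call $K\in\Gr$ \emph{$G$-adapted} if some $w\in K^\perp$ with $\norm w_\infty=1$ has at least $k$ coordinates in $G\cap(-1,1)$.

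\begin{lemma}[Adapted Subspaces Have High Contact]\label{lem:body}
Let $G$ be $p$-admissible and $\epsilon>0$. There is a body $C=-C$ with $\B\subseteq C\subseteq(1+\epsilon)\B$, of smoothness $s$ for every $s<p$, for which every $G$-adapted $K$ has contact of order $p$.
\end{lemma}

\begin{proof}
With $\varphi$ from Lemma~\ref{lem:phi}, put
\[
\Phi(x):=\sum_{i=1}^n\varphi(x_i),\qquad\Lambda:=n\varphi(a)+1,\qquad C_0:=\{x:\Phi(x)\le\Lambda\}.
\]
This is a symmetric body. It has every smoothness $s<p$, since $\nabla\Phi\ne0$ on its boundary.

Let $K$ be $G$-adapted through $w$. Choose a set $J$ of $k$ indices with $w_i\in G\cap(-1,1)$ for $i\in J$, and an index $l$ with $|w_l|=1$. For $i\ne l$, let $\bar x_i\in[-a,a]$ solve $\psi(\bar x_i)=w_i$. Since $\Lambda>n\varphi(a)$, we can choose $\bar x_l$ with the sign of $w_l$ and $|\bar x_l|>a$ so that $\Phi(\bar x)=\Lambda$. Then $\nabla\Phi(\bar x)=w$, so $(\bar x,w)$ is a supporting pair for $C_0$.

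As $K$ has codimension $k$, it contains a nonzero $v$ supported on $J\cup\{l\}$. Since $\inner{v,w}=0$ and $w_l\ne0$, we have $v_{i_0}\ne0$ for some $i_0\in J$. Put $f:=e_{i_0}/v_{i_0}$. All the slopes $w_i$, $i\in J\cup\{l\}$, belong to $G$. By \eqref{eq:flat},
\[
\Phi(\bar x+tv)\le\Lambda+c_s|t|^s\qquad(2<s<p).
\]
By convexity and $\Phi(0)=0$, multiplying $\bar x+tv$ by $\Lambda/(\Lambda+c_s|t|^s)$ gives a point of $C_0$. Hence $d_{C_0}(\bar x+tv)=O(t^s)$.

Now let $x$ lie in the face of $C_0$ exposed by $w$. Then
\[
0\ge\Phi(x)-\Phi(\bar x)=\sum_i\big[\varphi(x_i)-\varphi(\bar x_i)-\psi(\bar x_i)(x_i-\bar x_i)\big].
\]
Each bracket is nonnegative, so each vanishes. Since $\bar x_{i_0}\in(-a,a)$, where $\varphi$ is strictly convex, $x_{i_0}=\bar x_{i_0}$. Thus $\inner{f,\cdot}$ is constant on this face.

Finally, let $C:=\B+\tau C_0$, with $\tau>0$ so small that $\tau C_0\subseteq\epsilon\B$. The face of $C$ exposed by $w$ is $w/\norm w$ plus $\tau$ times the face above. It contains $C\cap(\bar x'+K)$, where $\bar x':=\tau\bar x+w/\norm w$. Also $d_C(\bar x'+tv)\le\tau d_{C_0}(\bar x+tv/\tau)$. So $K$ has contact of order $p$ with $C$.

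To check smoothness, let $s=j+\beta\in(2,p)$ and let $\mathbf n$ be the outer unit normal of $\tau C_0$. The map $(x,t)\mapsto x+t\mathbf n(x)$, $t>0$, is a $C^{j-1,\beta}$ diffeomorphism onto the exterior of $\tau C_0$, because the principal curvatures are nonnegative. Since $\nabla d_{\tau C_0}(x+t\mathbf n(x))=\mathbf n(x)$, the function $d_{\tau C_0}$ is locally $C^{j,\beta}$ there. So is its level set $\partial C$.
\end{proof}

The next lemma gives a small set whose Cartesian power meets every uniformly monotone hypersurface, even after unequal scalings of the axes.

\begin{lemma}[A Universal Set]\label{lem:hit}
Let $r:=1/(12k)$. There is a compact set $H=-H\subset\R$, containing $0$ and of upper box dimension at most $1/k$, with the following property. Let $\zeta^0\in[0,1]^k$ and $Q:=\zeta^0+[-r,r]^k$. Let $F:Q\to\R$ satisfy $F(\zeta^0)=1$ and
\begin{equation}\label{eq:mono}
t/4\le F(\zeta+te_i)-F(\zeta)\le2t\qquad(t>0,\ \ \zeta,\ \zeta+te_i\in Q,\ \ 1\le i\le k).
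\end{equation}
Then for any $\rho_1,\dots,\rho_k\in(0,2]$ there is $\zeta\in Q$ with $F(\zeta)=1$ and $\rho_i\zeta_i\in H$ for all $i$.
\end{lemma}

\begin{proof}
Put $\eta:=r/(50k)$. For $1\le i\le k$, let $H_i$ be the compact set of all numbers
\[
\eta\Big(d_0+\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ k)}\frac{d_j}{j!}\Big),\qquad d_0,d_j\in\mathbb Z,\quad|d_0|\le2/\eta,\quad|d_j|\le16kj,
\]
and let $H:=\bigcup_{i=1}^k\bigcup_{l\ge0}2^{-l}H_i$. This set is compact and symmetric, and it contains $0$.

\textbf{Step 1. Dimension.} The digits up to position $M$ determine a point of $H_i$ up to $c/M!$. Each $j\le M$ with $j\equiv i$, except the largest, satisfies $j^k\le j(j+1)\cdots(j+k-1)$, and these blocks of factors are disjoint and lie in $[1,M]$. So the number of choices of these digits is at most $cM(33k)^M(M!)^{1/k}$. Taking $M$ with $1/M!\le\delta<1/(M-1)!$, we cover $H_i$ by $c_\theta\delta^{-\theta}$ intervals of length $\delta$, for every $\theta>1/k$. All but $O(\log(1/\delta))$ of the sets $2^{-l}H_i$ lie in $[-\delta,\delta]$. Hence $H$ has upper box dimension at most $1/k$.

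\textbf{Step 2. Choice of the digits.} Write $\rho_i=2^{-l_i}\lambda_i$ with integers $l_i\ge0$ and $\lambda_i\in(1,2]$, and use the variables $y_i=\lambda_i\zeta_i$. In these variables $F$ has slopes between $\frac18$ and $2$. Its domain contains $y^0+[-r,r]^k$, where $y^0\in[0,2]^k$ corresponds to $\zeta^0$.

At stage $0$, round each $y_i^0$ down to a multiple of $\eta$. We maintain the bound $|F-1|\le2k\eta/j!$ after stage $j$; it holds for $j=0$. At stage $j\ge1$, take the coordinate $i\equiv j\pmod k$. By the intermediate value theorem, changing it by some $t$ with $|t|\le16k\eta/(j-1)!$ would make $F=1$. Round $t$ towards zero to $d_j\eta/j!$ with $d_j\in\mathbb Z$, and make that change instead. Then $|d_j|\le16kj$ and $|F-1|\le2\eta/j!$.

All points used stay in the domain, since the total displacement is at most $\eta+16ke\eta<r$. The limit satisfies $F=1$ and $y_i\in H_i$. Therefore $\rho_i\zeta_i=2^{-l_i}y_i\in H$.
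\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}
Let $G:=(H\cap[-1,1])\cup\{-1,1\}$, which is $(k+1)$-admissible. By Lemma~\ref{lem:body} and Proposition~\ref{prop:reduction}(2), it suffices to show that every $K\in\Gr$ is $G$-adapted.

Put $W:=K^\perp$, so $\dim W=k$. If a nonzero vector of $W$ has $k$ zero coordinates, we are done, because $0\in G$. Assume that there is no such vector. Call a nonzero vector of $W$ \emph{elementary} if it has $k-1$ zero coordinates. Each set of $k-1$ indices is the zero set of exactly one elementary vector, up to scaling.

\medskip\noindent\textbf{Part I. An extremal elementary vector.}
Let $\kappa>0$ be the largest number such that
\begin{equation}\label{eq:kappa}
|z_i|\ge\kappa\norm z_\infty\qquad\text{for every elementary $z$ and every $i$ with }z_i\ne0.
\end{equation}
Choose an elementary $u$ and an index $j$ with $\norm u_\infty=1$ and $|u_j|=\kappa$. Since $u$ has $n-k+1\ge2$ nonzero coordinates, there is $l\ne j$ with $|u_l|=1$. As $G$ is symmetric, we may change the signs of coordinates and assume $u\ge0$.

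Let $T$ be the zero set of $u$, and let $J:=T\cup\{j\}$. For $i\in J$, let $u^i$ be the elementary vector that vanishes on $J\setminus\{i\}$ and has $u^i_l=1$. Thus $u^j=u$. We claim that
\begin{equation}\label{eq:signs}
\norm{u^i}_\infty\le2,\qquad u^i_h\ge u_h/2>0\qquad(i\in J,\ h\notin J).
\end{equation}
This is clear for $i=j$, so let $i\in T$. The vector $u-u^i$ vanishes on $(T\setminus\{i\})\cup\{l\}$ and has $j$th coordinate $\kappa$. It is therefore elementary, and \eqref{eq:kappa} gives $\norm{u-u^i}_\infty\le1$. This proves the first bound.

For the second, put $\theta:=u^i_h/u_h\ne0$. The vector $\theta u-u^i$ vanishes on $(T\setminus\{i\})\cup\{h\}$. Its $j$th coordinate is $\theta\kappa\ne0$ and its $l$th coordinate is $\theta-1$. Now \eqref{eq:kappa} gives $|\theta|\ge|\theta-1|$, that is, $\theta\ge\frac12$.

\medskip\noindent\textbf{Part II. A monotone hypersurface.}
For $\zeta\in\R^J$ with $\zeta\ge0$, define
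\[
w(\zeta):=\sum_{i\in J}\zeta_iu^i,\qquad F(\zeta):=\max_{h\notin J}w_h(\zeta),\qquad S(\zeta):=\sum_{i\in T}\zeta_i .
\]
The $l$th coordinate and \eqref{eq:signs} give
\begin{equation}\label{eq:F}
\zeta_j+S(\zeta)\le F(\zeta)\le\zeta_j+2S(\zeta).
\end{equation}
Put $\zeta^0_i:=2r$ for $i\in T$, so $S(\zeta^0)\le\frac16$. By \eqref{eq:F} we can choose $\zeta^0_j\in[\frac23,1]$ with $F(\zeta^0)=1$. On $Q=\zeta^0+[-r,r]^J$ we have $\zeta_j\ge\frac12$ and $0<S\le\frac14$.

If $h$ attains the maximum defining $F(\zeta)$ at $\zeta\in Q$, then $\zeta_ju_h+2S\ge\zeta_j+S$. Hence $u_h\ge\frac12$, and \eqref{eq:signs} gives $u^i_h\ge\frac14$ for all $i\in J$. This proves the lower bound in \eqref{eq:mono}. The upper bound follows from $\norm{u^i}_\infty\le2$.

\medskip\noindent\textbf{Part III. The adapted vector.}
Apply Lemma~\ref{lem:hit} with $\rho_i:=|u^i_i|\in(0,2]$. We obtain $\zeta\in Q$ with $F(\zeta)=1$ such that $w:=w(\zeta)$ satisfies $w_i=\zeta_iu^i_i\in H$ for all $i\in J$. For $i\in T$ we have $|w_i|\le6r<1$. By \eqref{eq:F}, $|w_j|\le\zeta_j\le1-S<1$. The coordinates outside $J$ are positive and have maximum $1$. Hence $\norm w_\infty=1$, and $K$ is $G$-adapted. \qed

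\section{The Smoothness Threshold and the Exceptional Kernels}\label{sec:generic}

\subsection{Matching stability results}

\begin{theorem}[Smoothness Threshold]\label{thm:threshold}
Let $2\le k<n$, and let $C\subset\R^n$ be a body.
\begin{enumerate}
\item Suppose that $C$ is of class $C^{k,1}$. For almost every $K\in\Gr$ and every $\omega=(A,b,R)$ with $\ker A=K$, $\Sol$ is upper H\"older continuous at $\omega$ with exponent $a_\omega(2)$. This is $1$, $\frac12$ and $\frac13$ for the types I, II and III. For no $K\in\Gr$ does a larger exponent hold at all data of one of these types.
\item Without any smoothness assumption, for almost every $K\in\Gr$ and every $\omega$ with $\ker A=K$, we have $\alpha^*(\omega)\ge a_\omega(k+1)\ge\frac1{2k+1}$.
\end{enumerate}
\end{theorem}

In particular, the three inequalities in Theorem~\ref{thm:example} are equalities for almost every kernel.

Let $\Sigma_\alpha(C)$ be the set of $K\in\Gr$ for which $\Sol$ fails to be upper H\"older continuous with exponent $\alpha$ at some $(A,b,R)$ with $\ker A=K$. The number of rows of $A$ is not restricted.

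\begin{theorem}[Dimension of the Exceptional Kernels]\label{thm:dimension}
Let $2\le k<n$, $s>1$ and $0<\alpha\le\frac13$. Then
\[
\sup_{C\text{ of smoothness }s}\dim_{\mathrm H}\Sigma_\alpha(C)=N-1+\min\Big\{1,\ \frac k{s-1},\ \frac{2k\alpha}{1-\alpha}\Big\}.
\]
For the supremum over all bodies, the same formula holds with the middle term deleted.
\end{theorem}

\subsection{Smooth bodies}
We use Moreira's theorem \cite{Mor}, whose Lebesgue measure case is due to Bates \cite{Bat}. Let $\Psi$ be a locally $C^{i,\beta}$ map from an open subset of $\R^d$ to $\R^N$, where $d\ge N$, $i\ge1$ and $0<\beta\le1$. Then its critical values have zero Hausdorff measure in dimension $N-1+(d-N+1)/(i+\beta)$.

\begin{lemma}\label{lem:sard}
If $C$ has smoothness $s>2$, then the subspaces $K\in\Gr$ without growth of order $2$ form a set of zero Hausdorff measure in dimension $N-1+k/(s-1)$.
\end{lemma}

\begin{proof}
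Write $s=j+\beta$. Cover $\partial C$ by finitely many open pieces near which, in rotated coordinates $(\xi,y)\in\R^{n-1}\times\R$, the body is the epigraph of a convex function $g\in C^{j,\beta}$. A subspace $K$ tangent to such a piece does not contain the vertical axis. So it lies in one of finitely many affine charts of $\Gr$ of the form
\[
K=\im\begin{bmatrix}X(\theta)\\ \tau^\tp\end{bmatrix},\qquad\theta\in\R^{(k-1)(n-k)},\quad\tau\in\R^{n-k}.
\]
Here $n-k$ specified rows of $X(\theta)$ form the identity, and $\theta$ lists its other entries. This $K$ is tangent at $(\xi,g(\xi))$ exactly when $(\theta,\tau)$ equals
\[
\Psi(\theta,\xi):=\big(\theta,\ X(\theta)^\tp\nabla g(\xi)\big).
\]
The map $\Psi$ is locally $C^{j-1,\beta}$, from dimension $N+k-1$ to dimension $N$. By Moreira's theorem, it suffices to treat a $K$ that is a critical value of none of these maps.

Let $\Gamma$ be the compact set of boundary points at which $K$ is tangent. At a point of $\Gamma$, the matrix $X(\theta)^\tp\nabla^2g(\xi)$ has full row rank. Since $\nabla^2g\succeq0$, the Hessian of $\Theta(\xi,y):=g(\xi)-y$ is positive definite on $K$. Hence $\nabla^2\Theta+P\succeq cI$ on a small ball around that point. For $\bar x\in\Gamma$ and $x\in C$ in this ball, Taylor's formula gives
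\[
0\ge\Theta(x)-\Theta(\bar x)\ge\inner{\nabla\Theta(\bar x),x-\bar x}+\tfrac c2\norm{x-\bar x}^2-\tfrac12\norm{P(x-\bar x)}^2 .
\]
By compactness, \eqref{eq:growth} holds with $q=2$ whenever $\norm{x-\bar x}\le r_0$, for some $0<r_0\le\diam C$. For general $x\in C$, apply this to $\bar x+(r_0/\diam C)(x-\bar x)$.
\end{proof}

\subsection{Arbitrary bodies}
For a compact convex set $D\subset\R^d$ and an interior point $y$, the centered Macbeath region is $M(y):=(D-y)\cap(y-D)$. The following lemma is a form of the cap covering argument of \cite{ELR}; we include its proof.

\begin{lemma}\label{lem:macbeath}
Let $Y$ be the set of interior points of $D$ within distance $\epsilon$ of $\partial D$. Then $\bigcup_{y\in Y}M(y)$ has volume at most $2\cdot6^d\epsilon\operatorname{area}(\partial D)$.
\end{lemma}

\begin{proof}
Choose a maximal family of points $y_i\in Y$ for which the sets $y_i+\frac12M(y_i)$ are disjoint. It is countable. For $y\in Y$ there are $i$, $u\in M(y)$ and $u'\in M(y_i)$ with $z:=y+u/2=y_i+u'/2$. If $v\in M(y)$, then $z\pm v/2\in D$, and so
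\[
y_i\pm v/3=\tfrac23(z\pm v/2)+\tfrac13(y_i-u')\in D.
\]
Thus $M(y)\subseteq3M(y_i)$, and the union has volume at most $6^d\sum_i\vol(\frac12M(y_i))$. The distance to $\partial D$ is concave on $D$, so each $y_i+M(y_i)$ lies within $2\epsilon$ of $\partial D$. This inner layer has volume at most $2\epsilon\operatorname{area}(\partial D)$.
\end{proof}

For $r,\delta\in(0,1]$, let $E(r,\delta)$ be the set of $K\in\Gr$ that have a supporting pair $(\bar x,w)$ with $\norm w=1$ and a vector $v\in K$ with
\begin{equation}\label{eq:E}
\norm v\ge r,\qquad d_C(\bar x+w+v)\le1+\delta\norm v .
\end{equation}
The function $d_C$ is convex, equals $1$ at $\bar x+w$, and is at least $1$ on $\bar x+w+K$. In particular we may shorten $v$ and assume $\norm v=r$, so $E(r,\delta)$ is compact.

\begin{lemma}\label{lem:E}
Let $L:=2(\diam C+2)$.
\begin{enumerate}
\item $\mu(E(r,\delta))\le c\,\delta r^{-k}$, where $c$ depends only on $C$ and $k$.
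\item If $\delta<1/(8L)$, $K\in E(r,\delta)$, and $O$ is orthogonal with $\norm{O-I}_2\le\delta$, then $OK\in E(r/2,8\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $o_1,\dots,o_n$ be a uniformly random orthonormal basis, and let $K$ be spanned by $o_{k+1},\dots,o_n$. Put $\epsilon:=\delta r$. For $i>k$, let $V_i:=K^\perp\oplus\R o_i$, let $P_i$ be the projection onto $V_i$, and put
\[
D_i:=P_iC+(1+2\epsilon)(\B\cap V_i).
\]
Let $Z_i\subset V_i$ be the union of the regions $M(y)$ of $D_i$ over the interior points $y$ within $2\epsilon$ of its boundary. This set is star-shaped and symmetric about $0$, and it is determined by $V_i$. By Lemma~\ref{lem:macbeath}, its volume in $V_i$ is at most $c\epsilon$.

Suppose that \eqref{eq:E} holds with $\norm v=r$. Choose $i>k$ such that $t:=\inner{v,o_i}$ satisfies $|t|\ge r/\sqrt n$. The points $P_i(\bar x+w)$ and $P_i(\bar x+w)+to_i$ are interior to $D_i$. Their midpoint is at distance $2\epsilon$ from the supporting hyperplane of $D_i$ with normal $w$. Hence $ro_i/(2\sqrt n)\in Z_i$. Given $V_i$, the vector $o_i$ is uniform on the unit sphere of this $(k+1)$-dimensional space. So this event has probability at most $c\epsilon r^{-k-1}$. Summing over $i$ proves (1).

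(2) Put $z:=\bar x+w$ and
\[
\sigma(t):=\min\{(d_C(z+v)-1)/t:\ v\in K,\ \norm v=t\}.
\]
This function is continuous, $\sigma(r)\le\delta$, and $\sigma(L)\ge\frac12$. Choose $r_1\in[r,L]$ with $\sigma(r_1)=2\delta$, attained at $v_1$. We use the bound $|d_C(z+Ov)-d_C(z+v)|\le\delta\norm v$.

On the sphere of radius $r_1$ about $z$ in $z+OK$, we have $d_C\ge1+\delta r_1>d_C(z)$. By convexity, $d_C$ attains its minimum over $z+OK$ at a point $z'$ inside this sphere. The minimum $d'$ lies in $[1-\delta r_1,1]$ and is positive. Let $\bar x'$ be the projection of $z'$ onto $C$, and let $w':=(z'-\bar x')/d'=\nabla d_C(z')$. Then $(\bar x',w')$ is a supporting pair for $OK$, and $\norm{\bar x'+w'-z'}\le\delta r_1$.

At both $z$ and $z+Ov_1$ we have $d_C\le1+3\delta r_1$. One of these points is $z'+v'$ with $v'\in OK$ and $\norm{v'}\ge r_1/2$. Therefore
\[
d_C(\bar x'+w'+v')\le1+4\delta r_1\le1+8\delta\norm{v'}.\qedhere
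\]
\end{proof}

\begin{lemma}\label{lem:rough}
For every body $C$ and every $q\ge2$, the subspaces $K\in\Gr$ without growth of order $q$ form a set of Hausdorff dimension at most $N-1+k/(q-1)$.
\end{lemma}

\begin{proof}
Give $\Gr$ the invariant metric $\min\{\norm{O-I}_2:O\text{ orthogonal},\ OK=K'\}$. Its small balls of radius $\delta$ have measure comparable to $\delta^N$. Let $r_j:=2^{-j}$ and $\delta_j:=r_j^{q-1}$, with $j$ large. Take a maximal $\delta_j$-separated subset of $E(r_j,\delta_j)$. The open balls of radius $\delta_j/2$ about its points are disjoint and lie in $E(r_j/2,8\delta_j)$. By Lemma~\ref{lem:E}, their number is at most
\[
c\,\delta_j^{1-N}r_j^{-k}=c\,\delta_j^{-(N-1+k/(q-1))}.
\]
The balls of radius $\delta_j$ with the same centers cover $E(r_j,\delta_j)$. Hence $\limsup_jE(r_j,\delta_j)$ has Hausdorff dimension at most $N-1+k/(q-1)$.

Suppose that $K\notin E(r_j,\delta_j)$ for all $j\ge j_0$. Let $(\bar x,w)$ be a supporting pair with $\norm w=1$, and let $v\in K$ with $0<\norm v\le\diam C$. Taking the least $j\ge j_0$ with $r_j\le\norm v$ gives
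\[
d_C(\bar x+w+v)\ge1+c\norm v^q,
\]
with $c$ independent of $\bar x,w,v$. For $x\in C$, use $v:=(I-P)(x-\bar x)$. Then
\[
1+2c\norm v^q\le\norm{\bar x+w+v-x}^2=1+2\inner{w,\bar x-x}+\norm{P(x-\bar x)}^2 .
\]
Since $\norm{P(x-\bar x)}^q\le c\norm{P(x-\bar x)}^2$ on $C$, we obtain \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
(1) By Lemma~\ref{lem:sard} with $s=k+1$, almost every $K$ has growth of order $2$. Proposition~\ref{prop:reduction}(1) gives the exponents.

For their optimality, let $K\in\Gr$ be arbitrary. Choose a supporting pair $(x_0,w)$ and a unit vector $v\in K$. Let $\bar x$ maximize $\inner{v,\cdot}$ on $C\cap(x_0+K)$. Then $(\bar x,w)$ is a supporting pair, and $d_C(\bar x+tv)=O(t^2)$ because $C$ is of class $C^2$. With $f=v$, the subspace $K$ has contact of order $2$. Now apply Proposition~\ref{prop:reduction}(2).

(2) For $q>k+1$, the exceptional set in Lemma~\ref{lem:rough} has dimension less than $N$, so it is null. Let $q\downarrow k+1$ along a sequence and apply Proposition~\ref{prop:reduction}(1). \qed

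\subsection{Proof of Theorem~\ref{thm:dimension}}
Put $q:=(1+\alpha)/(2\alpha)\ge2$. Then $\alpha=1/(2q-1)$ and $k/(q-1)=2k\alpha/(1-\alpha)$.

\medskip\noindent\textbf{Part I. Upper bound.}
By Proposition~\ref{prop:reduction}(1), a subspace in $\Sigma_\alpha(C)$ has neither growth of order $q$ nor growth of order $2$. Apply Lemma~\ref{lem:rough} and, if $s>k+1$, Lemma~\ref{lem:sard}.

\medskip\noindent\textbf{Part II. Lower bound.}
Fix $p>\max\{s,q,k+1\}$. Let $G_0\subset[0,1/(2k)]$ be a self-similar Cantor set whose Hausdorff and box dimensions equal $1/(p-1)$. Then $G:=G_0\cup(-G_0)\cup\{0,\pm1\}$ is $p$-admissible. The body $C$ from Lemma~\ref{lem:body} has smoothness $s$. By Proposition~\ref{prop:reduction}(2) with $m=k+1$, every $G$-adapted subspace belongs to $\Sigma_\alpha(C)$, since $1/(2p-1)<\alpha$.

Use the chart $K^\perp=\{(y,My):y\in\R^k\}$, $M\in\R^{(n-k)\times k}$, of $\Gr$. Suppose that all entries of $M$ other than $M_{11}$ have modulus less than $1/k$, and that
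\begin{equation}\label{eq:sum}
M_{11}=g_1-\sum_{i=2}^kM_{1i}g_i\qquad\text{for some }g\in G_0^k.
\end{equation}
Then $|M_{11}|<1/k$ as well. For $y=(1,g_2,\dots,g_k)$, the vector $w=(y,My)$ has $\norm w_\infty=1$ and $(w_2,\dots,w_{k+1})=(g_2,\dots,g_k,g_1)$. Thus $K$ is $G$-adapted.

The set $G_0^k$ has Hausdorff dimension $k/(p-1)<1$. By Marstrand's projection theorem, almost every projection of a Borel set of dimension at most $1$ onto a line preserves its dimension \cite[Chapter~9]{Mat}. So for almost every choice of the other $N-1$ entries, the values $M_{11}$ in \eqref{eq:sum} form a set of dimension $k/(p-1)$. The slicing inequality \cite[Theorem~7.7]{Mat} states that $\int^*\mathcal H^t(E_x)\,dx\le c\,\mathcal H^{N-1+t}(E)$ for the fibers $E_x$, $x\in\R^{N-1}$, of a set $E\subset\R^N$. Hence
\[
\dim_{\mathrm H}\Sigma_\alpha(C)\ge N-1+\frac k{p-1}.
\]
Let $p\downarrow\max\{s,q,k+1\}$. For the supremum over all bodies, use Lemma~\ref{lem:rough} for the upper bound and take $s=2$ in the lower bound. \qed

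\section{Conclusion}

For matrices of rank $k$, $2\le k<n$, the exponent $\frac13$ of ball constrained least squares extends to almost every kernel on bodies of class $C^{k,1}$. It does not extend to any class $C^{k,\beta}$ with $\beta<1$. There a single norm ball realizes, for all kernels at once, a loss as large as the worst generic loss on arbitrary convex bodies.

Two questions remain open. Theorem~\ref{thm:threshold}(2) gives every exponent below $\frac1{2k+1}$, and we do not decide whether the endpoint itself holds. Also, the body of Theorem~\ref{thm:example} is not strictly convex, and our construction uses the affine pieces of $\varphi$ to handle all kernels.

\appendix
\section{Basics on Constrained Least Squares Problems}\label{sec:app}

We prove Proposition~\ref{prop:reduction}. We have $\Sol(A,b,R)=R\,\Sol(RA,b,1)$, and this scaling preserves the kernel and the type. As $C$ is bounded and the exponents $a_\omega(q)$ are at most $1$, it suffices to take $R=1$ and to perturb only $A$ and $b$. Let $y$ be the projection of $b$ onto $AC$. The solution set is $X_0:=\{x\in C:Ax=y\}$.

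\begin{proof}[Proof of Proposition~\ref{prop:reduction}(1)]
Let $\delta:=\norm{(A'-A,b'-b)}\le1$ and $x\in\Sol(A',b',1)$. Let $\bar x$ be the point of $X_0$ nearest to $x$, and put $d:=\norm{x-\bar x}$. Optimality of $x$ gives $\inner{A'^\tp(A'x-b'),x-\bar x}\le0$. Hence $\inner{A^\tp(Ax-b),x-\bar x}\le c\delta d$, that is,
\begin{equation}\label{eq:vi}
\norm{A(x-\bar x)}^2+\inner{A^\tp(b-y),\bar x-x}\le c\delta d .
\end{equation}
Both terms on the left are nonnegative, since $A^\tp(b-y)\in N_C(\bar x)$. Also $\norm{P(x-\bar x)}\le c\norm{A(x-\bar x)}$.

\emph{The case $\Delta<0$.} The set $AC$ contains a ball in $\im A$ of some radius $\rho>0$ about $y$. If $\eta:=\norm{Ax-y}>0$, choose $x'\in C$ with $Ax'=y-\rho(Ax-y)/\eta$. Then $(\rho x+\eta x')/(\rho+\eta)\in X_0$, so $d\le c\eta$. By \eqref{eq:vi}, $d\le c\delta$.

\emph{Type I.} The vector $A^\tp(b-y)=A^\tp(\hat b-y)$ is nonzero and forms a supporting pair with $\bar x$. By \eqref{eq:growth} and \eqref{eq:vi}, $d^q\le c\delta d$.

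\emph{Types II and III.} Some nonzero $u\in\im A$ is normal to $AC$ at $y$, so $(\bar x,A^\tp u)$ is a supporting pair. Since $\inner{w,\bar x-x}\le\norm{P(x-\bar x)}$ for unit $w\in K^\perp$, \eqref{eq:growth} gives
\[
d^q\le c\norm{A(x-\bar x)}.
\]
With \eqref{eq:vi} this yields $d^{2q}\le c\delta d$. In type II we have $b=A\bar x$, so $\norm{A'x-b'}\le\norm{A'\bar x-b'}\le c\delta$. Then $\norm{A(x-\bar x)}\le c\delta$, and $d^q\le c\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}(2)]
Take $\bar x,w,v,f$ as in Definition~\ref{def:gc}(2), and let $1<q<p$. Let $x_t$ be the projection of $\bar x+tv$ onto $C$. Then
\[
\norm{A(x_t-\bar x)}=O(t^q),\qquad\theta_t:=\inner{f,x_t-\bar x}=t+O(t^q).
\]
Write $w=A^\tp u$ with $u\in\im A$. Then $u$ is a nonzero normal to $AC$ at $A\bar x$. Each $b$ below is independent of $q$ and has $y=A\bar x$. Thus $X_0=C\cap(\bar x+K)$ and $\dist(x,X_0)\ge\inner{f,x-\bar x}/\norm f$ for all $x$.

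\emph{Type II.} Take $b:=A\bar x$. The point $x_t$ solves the problem with right-hand side $Ax_t=b+O(t^q)$, and $\dist(x_t,X_0)\ge ct$. Hence $\alpha^*\le1/q$.

\emph{Types I and III.} Take $b:=A\bar x+g$. For type I, let $g:=u/\norm u$ and $\lambda:=q$. For type III, let $g$ be a unit vector orthogonal to $\im A$, and let $\lambda:=2q$. In both cases $\inner{g,A(x-\bar x)}\le0$ on $C$. For $\tau>0$, put
\[
A_\tau:=A+\tau gf^\tp,\qquad b_\tau:=b+\tau\inner{f,\bar x}g .
\]
Then $A_\tau x-b_\tau=A(x-\bar x)-(1-\tau\inner{f,x-\bar x})g$. Taking the inner product with $-g$ gives
\[
\norm{A_\tau x-b_\tau}\ge1-\tau\inner{f,x-\bar x}\qquad(x\in C).
\]
On the other hand, there is $M>0$ such that, for all small $t$ and $\tau$,
\[
\norm{A_\tau x_t-b_\tau}\le1-\tau\theta_t+Mt^\lambda .
\]
This follows from the triangle inequality in type I and from orthogonality in type III. Choose $\tau:=4Mt^{\lambda-1}$. For small $t$, every $x\in\Sol(A_\tau,b_\tau,1)$ then satisfies $\inner{f,x-\bar x}\ge\theta_t-t/4\ge t/2$. So a perturbation of size $O(t^{\lambda-1})$ moves all solutions a distance at least $ct$ from $X_0$. Hence $\alpha^*\le1/(\lambda-1)$.

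Letting $q\uparrow p$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bat} S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, \emph{Proc. Amer. Math. Soc.} 117 (1993), 279--283.
\bibitem{BN} S. M. Bates and A. Norton, On sets of critical values in the real line, \emph{Duke Math. J.} 83 (1996), 399--413.
\bibitem{BJ} I. Belegradek and Z. Jiang, Smoothness of Minkowski sum and generic rotations, arXiv:1607.02753.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011), 55--70.
\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.
\bibitem{Gho} M. Ghomi, Shadows and convexity of surfaces, \emph{Ann. of Math.} 155 (2002), 281--293.
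\bibitem{Gri} E. L. Grinberg, On the smoothness hypothesis in Sard's theorem, \emph{Amer. Math. Monthly} 92 (1985), 733--734.
\bibitem{IN} E. Indrei and L. Nurbekyan, Regularity of shadows and the geometry of the singular set associated to a Monge--Amp\`ere equation, arXiv:1311.5865.
\bibitem{JL} R. Jiang and X. Li, H\"olderian error bounds and Kurdyka--\L ojasiewicz inequality for the trust region subproblem, \emph{Math. Oper. Res.} 47 (2022), 3025--3050.
\bibitem{Mac} A. M. Macbeath, A theorem on non-homogeneous lattices, \emph{Ann. of Math.} 56 (1952), 269--293.
\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
\bibitem{Mor} C. G. T. de A. Moreira, Hausdorff measures and the Morse--Sard theorem, \emph{Publ. Mat.} 45 (2001), 149--162.
\bibitem{Rob} S. M. Robinson, Generalized equations and their solutions, Part I: Basic theory, \emph{Math. Programming Stud.} 10 (1979), 128--141.
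\bibitem{WH} Y. Wang and S. Hu, Upper H\"olderian with explicit exponent of solution mapping with applications to ball constrained least squares problems, arXiv:2608.22436.
\bibitem{WH2} Y. Wang and S. Hu, Properties on the KKT system of parametric quadratic minimization with a ball constraint, arXiv:2612.36863.
\bibitem{Whi} H. Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935), 514--517.
\bibitem{Zal} V. A. Zalgaller, On $k$-dimensional directions singular for a convex body $F$ in $R^n$, \emph{Zap. Nauchn. Sem. LOMI} 27 (1972), 67--72.
\end{thebibliography}

\end{document}
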